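# On the width of shifted inner product similarity in high dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hidden units a siamese network needs to represent a similarity between high-dimensional data vectors. Okuno and Shimodaira showed that Shifted Inner Product Similarity (SIPS) with two-layer networks uniformly approximates every conditionally positive definite (CPD) similarity. The known uniform size bounds for this theorem are exponential in the input dimension $p$. We prove a representation theorem in which every size is **linear in $p$**. It holds for CPD kernels satisfying Barron's Fourier condition, without stationarity or assumptions on eigenfunctions, and it implies the original theorem.

For spectral mass $B$, mean frequency $\Omega$ and error $\varepsilon$, the width is at most $p\,\Omega\log(2\Omega)\exp(C\sqrt{B/\varepsilon})$. The last factor is necessary, for every continuous activation and with unrestricted weights. For ReLU networks, the logarithm of the optimal width has exact order $\sqrt{B/\varepsilon}+\log p+\log\Omega$ once $p$ and $\Omega$ exceed fixed powers of $B/\varepsilon$. It also follows that indefinite inner products can be exponentially more efficient than SIPS on positive definite similarities.

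## 1 Introduction

Graph embedding assigns a feature vector to each node so that the association between two nodes can be read off from their features. When nodes carry attributes, such as the words of a document or the pixels of an image, a neural network (NN) computes the features. These attributes usually have many coordinates, so the dependence of the network size on their dimension $p$ is a central question.

The most common model is the Inner Product Similarity (IPS) of two feature vectors, which is always positive definite (PD). Okuno and Shimodaira (2018) added a scalar network to each side and obtained SIPS. Their main theorem says that SIPS approximates every CPD similarity, including those based on the negative Poincaré distance. It gives no bound on the size of the networks. The uniform bounds obtained later by Okuno et al. (2019), and by Altabaa and Lafferty (2024) for IPS, grow exponentially with $p$.

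For a single NN, Barron (1992, 1993) removed this growth under a condition on the Fourier transform of the target. His argument samples terms of a Fourier integral. For a stationary PD kernel each sampled term is PD, and one obtains random Fourier features (Rahimi and Recht, 2007). For a general PD kernel the sampled terms are indefinite, so their average need not be a SIPS. We overcome this obstacle and determine its cost.

Our contributions are the following.

1. We prove a uniform representation theorem for SIPS whose output dimension and widths are linear in $p$ (Theorem 4.1).
2. We prove a lower bound $\exp(c\sqrt{B/\varepsilon})$ on the width, with no restriction on the weights or the output dimension (Theorem 4.2). The two theorems together determine the order of the logarithm of the optimal width (Corollary 4.1).
3. We exhibit PD similarities for which SIPS needs exponentially many units in $p$, while Minkowski IPS needs polynomially many (Corollary A.1).

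Section 2 fixes the model and Section 3 reviews earlier work. Section 4 presents the results, and Section 5 concludes. Appendix A treats Minkowski IPS. Complete proofs are in Supplement B.

## 2 Background: Similarity models and their size

Data vectors lie in $\mathcal X=[-1,1]^p$. A cube $[-M,M]^p$ reduces to this case by rescaling.

A *kernel* is a real, symmetric, continuous function $h(x,x')$. It is *PD* if $\sum_{i,j}c_ic_jh(x_i,x_j)\ge0$ for all finite families of points and real coefficients. It is *CPD* if this holds whenever $\sum_ic_i=0$. For a CPD kernel and any base point $x_0$,

$$h(x,x')=h_0(x,x')+u_0(x)+u_0(x'),\qquad u_0(x):=h(x,x_0)-\tfrac12h(x_0,x_0),\tag{1}$$

where $h_0$ is PD (Berg et al., 1984, Chapter 3, Lemma 2.1).

A *SIPS of size $(K,T,T')\in\mathbb N^3$* is a function

$$\hat h(x,x')=\langle f(x),f(x')\rangle+u(x)+u(x'),\qquad f(x)=\sum_{i=1}^Ta_i\,\sigma(\langle b_i,x\rangle+c_i).$$

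Here $a_i\in\mathbb R^K$, and $u$ is a scalar network of the same form with $T'$ hidden units. IPS is the case $u=0$. We call $\sigma$ *admissible* if it is ReLU, or if it is continuous, bounded, increasing and non-constant.

Errors are measured by $\|h-\hat h\|_{\mathcal X}:=\sup_{x,x'\in\mathcal X}|h(x,x')-\hat h(x,x')|$. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 3 Previous studies: Universality and error rates

The theorem that we improve is the following.

**Theorem 3.1 (Okuno and Shimodaira, 2018, Theorem 4.1).** Let $h_*(x,x')=g_*(f_*(x),f_*(x'))$, where $g_*$ is a CPD kernel on a closed set $\mathcal Y\subset\mathbb R^{K^*}$ and $f_*:\mathcal X\to\mathcal Y$ is continuous. For every admissible $\sigma$ and every $\varepsilon>0$, some SIPS satisfies $\|h_*-\hat h\|_{\mathcal X}<\varepsilon$.

Its proof truncates a Mercer expansion and approximates the eigenfunctions by NNs. Okuno et al. (2019) made this quantitative under smoothness assumptions and uniform bounds on the eigenfunctions. Their rate in the network size has an exponent of order $1/p$.

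Altabaa and Lafferty (2024) obtained a uniform bound for IPS that is also exponential in $p$. They further gave an $L^2$ bound for eigenfunctions satisfying Barron's condition, which is the closest result to ours. That bound contains the cube of the number of Mercer terms needed for uniform accuracy, and this number can itself be exponential in $p$ (Proposition 4.1).

Other studies allow indefinite inner products (Kim et al., 2019) or two different encoders (Li et al., 2026; Zhao and Li, 2026), so positivity need not be preserved.

Among Fourier feature methods, Rahimi and Recht (2007) treat stationary PD kernels, and Liu et al. (2021) treat stationary indefinite kernels. Nonstationary kernels with a finite spectral measure are called harmonizable (see Shen et al., 2019). Jawaid et al. (2026) construct PD Fourier approximations of them for one-dimensional inputs and bounded spectra. We know of no earlier uniform bound, polynomial in $p$, that preserves positivity for general nonstationary kernels of Barron type.

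## 4 CPD similarities in high dimension

Section 4.1 explains why the Mercer approach does not suffice. Section 4.2 introduces the class of kernels, Section 4.3 describes our features, and Section 4.4 states the theorems.

### 4.1 Fundamental limitation of Mercer truncation

Mercer truncation leaves a PD remainder, and so does pivoted Cholesky factorization (see Jeong et al., 2025). This property alone can force an exponential output dimension.

**Proposition 4.1.** Let $h(x,x')=\prod_{j=1}^p\cos(\pi(x_j-x_j')/2)$ and $f:\mathcal X\to\mathbb R^K$. If $h(x,x')-\langle f(x),f(x')\rangle$ is PD and bounded by $1/2$, then $K\ge2^{p-1}$.

Indeed, $h$ restricted to $\{0,1\}^p$ is the identity matrix. The Gram matrix of $f$ on these points therefore has eigenvalues at most $1$ and trace at least $2^{p-1}$.

### 4.2 Barron CPD kernels and similarities

**Definition 4.1.** For $B>0$ and $\Omega\ge1$, let $\mathcal B_p(B,\Omega)$ be the set of CPD kernels on $\mathbb R^p\times\mathbb R^p$ of the form

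$$h(x,x')=h(0,0)+\int\big(e^{\mathrm i(\langle w,x\rangle-\langle v,x'\rangle)}-1\big)\,F(\mathrm dw,\mathrm dv),$$

where $F$ is a $\sigma$-finite measure $|F|$ multiplied by a complex phase, and

$$\int\min\{1,\|w\|_1+\|v\|_1\}\,\mathrm d|F|\le B,\qquad\int(\|w\|_1+\|v\|_1)\,\mathrm d|F|\le B\Omega.$$

The second inequality is Barron's condition for a function of $2p$ variables on the cube. When $\Omega=1$ it implies the first. We keep the mass $B$ and the mean frequency $\Omega$ separate because they affect the width very differently.

The definition requires CPD-ness on all of $\mathbb R^p$. Even so, these classes approximate every target of Theorem 3.1.

**Proposition 4.2.** For every CPD kernel $h_*$ on $\mathcal X^2$ and every $\delta>0$, there are $B,\Omega$ and $h\in\mathcal B_p(B,\Omega)$ with $\|h_*-h\|_{\mathcal X}\le\delta$.

The proof is in Supplement B.1. In the following examples, the constants are bounded or grow only linearly with $p$.

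**Example 4.1 (Harmonizable kernels).** A PD kernel whose complex spectral measure has total variation at most $B$ and first moment at most $B\Omega$ lies in $\mathcal B_p(B,\Omega)$. The kernel of Proposition 4.1 lies in $\mathcal B_p(1,\pi p)$.

**Example 4.2 (Power series).** Let $h_*(x,x')=\sum c_{\alpha\beta}x^\alpha x'^\beta$ be CPD on $\mathcal X^2$ only, with $\sum|c_{\alpha\beta}|\le B$ and $\sum(|\alpha|+|\beta|)|c_{\alpha\beta}|\le B\Omega_0$, where $\Omega_0\ge1$. Consider the truncated triangle wave

$$\tau_N(t)=\frac8{\pi^2}\sum_{j=0}^{N-1}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi t}2.$$

It has spectral mass at most $1$ and first moment $O(\log 2N)$, and it is within $1/N$ of $t$ on $[-1,1]$. Substituting it into every coordinate of $h_*$ gives a member of $\mathcal B_p(B,C\Omega_0\log2N)$ within $B\Omega_0/N$ of $h_*$.

**Example 4.3 (A fixed kernel with a nonlinear feature map).** Let $g_*$ be any CPD kernel on a compact set $\mathcal Y\subset\mathbb R^{K^*}$, such as the negative Poincaré distance. Suppose each coordinate of $f_*:\mathcal X\to\mathcal Y$ extends to a real function $\int e^{\mathrm i\langle w,x\rangle}\mu(\mathrm dw)$ with $\int(1+\|w\|_1)\,\mathrm d|\mu|\le A$. For $h_*=g_*(f_*,f_*)$, the constants in Proposition 4.2 then depend only on $g_*,A,\delta$, and not on $p$. This is also verified in Supplement B.1.

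### 4.3 Proposed features

The spectral measure of $h_0$ in (1) behaves like a positive semidefinite matrix with summable entries. One would like to split it into rank-one matrices $yy^*$ with $\sum\|y\|_1^2$ under control, and then sample. No dimension-free exact splitting exists: for $n\times n$ matrices the loss can be of order $\sqrt n$ (Bandeira et al., 2024).

We construct an approximate splitting. The normalized modulus of the spectral measure defines a reversible random walk on frequencies. Together with the phases, it defines an operator $A$ with $0\preceq A\preceq I$. We take a polynomial $q$ of degree $L$ with $|q(t)|^2=t+O(L^{-2})$ on $[0,1]$, and use $q(A)$ as an approximate square root of $A$.

Each feature is then a combination of the waves visited by walks of length $L$ from a common starting frequency. The error is $O(B/L^2)$ and the coefficients grow like $e^{O(L)}$. Neither quantity involves $p$.

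Estimating matrix functions by random walks goes back to von Neumann and Ulam (Forsythe and Leibler, 1950), and it underlies graph random features (Reid et al., 2024). Square roots are used for sparse Fourier sums of squares by Yang et al. (2022). Adding a small correction to make a polynomial globally nonnegative appears in Lee et al. (2016).

### 4.4 Representation theorems

Throughout, $0<\varepsilon\le B$ and $\lambda:=B/\varepsilon$.

**Theorem 4.1 (Representation theorem for SIPS with linear width).** Let $\sigma$ be admissible, and suppose $\|h_*-h\|_{\mathcal X}\le\delta$ for some $\delta\ge0$ and $h\in\mathcal B_p(B,\Omega)$. Then there is a SIPS with $\|h_*-\hat h\|_{\mathcal X}\le\delta+\varepsilon$ and

$$K\le Cp\lambda^2\log(2\lambda\Omega),\qquad T\le p\,\Omega\log(2\Omega)\,e^{C\sqrt\lambda},\qquad T'\le Cp\lambda^4\Omega\log(2\lambda\Omega).$$

By Proposition 4.2, this implies Theorem 3.1 under its original hypotheses. The proof samples the features of Section 4.3, reduces their number by a random projection (Johnson and Lindenstrauss, 1984), and replaces each wave by a univariate network. It is given in Supplement B.2.

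The factor $e^{C\sqrt\lambda}$ has no counterpart in Barron's theorem. The next theorem shows that SIPS cannot avoid it.

**Theorem 4.2 (Lower bound for SIPS).** Let $\Omega\ge\lambda^5$. For every $p$, there is a PD kernel $h\in\mathcal B_p(B,\Omega)$ such that every SIPS with $\|h-\hat h\|_{\mathcal X}\le\varepsilon$ satisfies

$$T\ge c\exp\big(c\min\{p,\sqrt\lambda\}\big).$$

This holds for every continuous activation, all real weights, and all $K$ and $T'$.

The kernel is explicit. Its diagonal encodes a nonnegative function on a Boolean cube that is far from every sum of squares of Fourier-sparse functions. We show that a narrow network, after smoothing, is approximately Fourier-sparse however large its weights are. The proof is in Supplement B.3.

Let $T^*(p,\lambda,\Omega)$ be the least integer such that every member of $\mathcal B_p(B,\Omega)$ is approximated within $B/\lambda$ by a ReLU SIPS with $T+T'\le T^*$. By scaling, it does not depend on $B$.

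**Corollary 4.1 (Optimal width).**

(i) For fixed $\lambda\ge9$ and $\Omega\ge1$, we have $T^*=\Theta(p)$.

(ii) There is an absolute constant $\lambda_0$ such that, whenever $\lambda\ge\lambda_0$, $p\ge\sqrt\lambda$ and $\Omega\ge\lambda^5$,

$$c\big(\sqrt\lambda+\log p+\log\Omega\big)\le\log T^*\le C\big(\sqrt\lambda+\log p+\log\Omega\big).$$

The proof is in Supplement B.4.

Since $\mathcal B_p(B,\Omega)\subset\mathcal B_p(B\Omega,1)$, Theorem 4.2 also gives $T^*(p,\lambda,1)\ge c\exp(c\lambda^{1/12})$ for $p\ge\lambda^{1/12}$. Thus a bound polynomial in both $p$ and $\lambda$ is impossible even in Barron's one-parameter class. We do not determine the exact exponent of $\lambda$ for such small $\Omega$.

## 5 Conclusion

SIPS with two-layer networks approximates Barron CPD kernels uniformly with width linear in the input dimension. The positivity built into the model costs a factor $\exp(\Theta(\sqrt{B/\varepsilon}))$ in the worst case. This cost falls on the hidden layer, while the output dimension remains polynomial. Whether CPD-ness on the cube alone suffices for every Barron kernel, as it does for the power series of Example 4.2, remains open.

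## Appendix A. Comparison with indefinite inner products

Okuno and Shimodaira (2018) introduced Minkowski IPS (MIPS),

$$\langle f_+(x),f_+(x')\rangle-\langle f_-(x),f_-(x')\rangle,$$

for similarities that are not CPD. Barron's sampling argument applies to it directly.

**Proposition A.1.** For admissible $\sigma$, every $h\in\mathcal B_p(B,\Omega)$ is approximated within $\varepsilon$ by a MIPS whose two-layer networks have at most $Cp\lambda^4\Omega\log(2\lambda\Omega)$ hidden units.

The proof is in Supplement B.5. Taking $B=1$, $\lambda=p^2$ and $\Omega=p^{10}$ here and in Theorem 4.2 shows that MIPS helps even for PD targets.

**Corollary A.1.** For every $p$, there is a PD kernel bounded by $1$ for which uniform error $p^{-2}$ is attained by MIPS with $O(p^{19}\log2p)$ hidden units, whereas SIPS needs at least $ce^{cp}$.

## Supplement B. Proofs

We write $\mathcal T_j$ for the Chebyshev polynomial of degree $j$. Complex inner products are conjugate-linear in the first argument.

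### B.1 Proof of Proposition 4.2

Decompose $h_*$ as in (1). Let $(\chi_j)$ be a finite partition of unity on $\mathcal X$ subordinate to small balls with centers $z_j\in\mathcal X$. By uniform continuity,

$$\sum_{j,k}h_0(z_j,z_k)\chi_j(x)\chi_k(x')+u_0(x)+u_0(x')$$

is within $\delta/2$ of $h_*$ when the balls are small enough. Replace the $\chi_j$ and $u_0$ by sufficiently close real trigonometric polynomials, using the Stone–Weierstrass theorem. The result is CPD on the whole space because the matrix $(h_0(z_j,z_k))$ is positive semidefinite. Its spectral measure has finite support, so it belongs to some $\mathcal B_p(B,\Omega)$. ∎

For Example 4.3, apply this construction to $g_*$ on $\mathcal Y$ with ordinary polynomials. It gives a polynomial kernel $\tilde g$ that is CPD on the whole space and within $\delta$ of $g_*$ on $\mathcal Y^2$. The norm $\int(1+\|w\|_1+\|v\|_1)\,\mathrm d|F|$ is submultiplicative under products of functions. Its value for $\tilde g(f_*(x),f_*(x'))$ is therefore bounded in terms of $\tilde g$ and $A$.

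### B.2 Proof of Theorem 4.1

In this subsection, nets and Lipschitz constants refer to the $\ell^\infty$ distance on the inputs.

**Lemma B.1.** Let $\xi$ be a random real function on $[-1,1]^d$ that is bounded by $S$ and is $SW$-Lipschitz, with $W\ge1$. For $0<\varepsilon\le S$, there are at most $Cd(S/\varepsilon)^2\log(2SW/\varepsilon)$ realizations whose average is uniformly within $3\varepsilon$ of $\mathbb E\xi$.

*Proof.* Take an $\varepsilon/(SW)$-net with at most $(3SW/\varepsilon)^d$ points. Hoeffding's inequality and a union bound give error at most $\varepsilon$ on the net with positive probability. Moving to the nearest net point adds at most $2\varepsilon$. ∎

Put $\rho(w)=\min\{1,\|w\|_1\}$ and, for $w\ne0$,

$$e_w(x)=\frac{e^{-\mathrm i\langle w,x\rangle}-1}{\rho(w)}.$$

On $\mathcal X$, this function is bounded by $2$ and is $\max\{1,\|w\|_1\}$-Lipschitz.

**Lemma B.2.** Let $\|w\|_1\le W$, $W\ge1$ and $0<\eta\le1$. A two-layer network with at most $CW/\eta$ hidden units and complex output weights approximates $e_w$ within $\eta$ on $\mathcal X$.

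*Proof.* The function $e_w$ is a $W$-Lipschitz function of $t=\langle w,x\rangle/\|w\|_1\in[-1,1]$. Take equally spaced knots $t_j$ with spacing at most $\eta/(4W)$. For ReLU, use the piecewise linear interpolant.

Otherwise, start from the piecewise constant interpolant, whose error and jumps are at most $\eta/4$. Replace each step by $\bar\sigma(\gamma(t-t_j))$, where $\bar\sigma$ is the affine rescaling of $\sigma$ with limits $0$ and $1$. As $\gamma\to\infty$, the total error from all steps except the one nearest to $t$ tends to zero uniformly. The nearest step contributes at most $\eta/4$. Constants need one unit with zero input weight. ∎

It suffices to approximate $h$ within $C\varepsilon$ and then rescale $\varepsilon$. We use (1) with $x_0=0$.

**Step 1: A positive contraction.** Definition 4.1 gives

$$h_0(x,x')=\int\overline{e_w(x)}\,e_v(x')\,F_0(\mathrm dw,\mathrm dv),\tag{2}$$

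where $F_0=\rho(w)\rho(v)F$ is a finite measure on $(\mathbb R^p\setminus\{0\})^2$. Since $h_0$ is real and symmetric, we may average $F_0$ with its conjugate transpose. After doing so, $F_0$ is Hermitian and $|F_0|$ is symmetric. The total mass $\beta$ of $|F_0|$ is at most $B$, and its first moment is at most $B\Omega$.

If $\beta\le\varepsilon$, then $\|h_0\|_{\mathcal X}\le4\varepsilon$. In that case take $f=0$ and go to Step 6. Otherwise disintegrate

$$F_0(\mathrm dw,\mathrm dv)=\beta\,\theta(w,v)\,\nu(\mathrm dw)P(w,\mathrm dv),\qquad|\theta|=1,$$

with $\nu$ a probability measure and $P$ a Markov kernel. By symmetry, $\nu$ is stationary for $P$. Moreover, $\int\|w\|_1\,\mathrm d\nu\le\lambda\Omega$.

Define $A$ on $L^2(\nu)$ by

$$(A\varphi)(w)=\int\theta(w,v)\varphi(v)P(w,\mathrm dv).$$

It is self-adjoint because $F_0$ is Hermitian, and it is a contraction by the Cauchy–Schwarz inequality. For each $x\in\mathbb R^p$, the function $\varphi_x(w):=e_w(x)$ is bounded, and

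$$h_0(x,x')=\beta\langle\varphi_x,A\varphi_{x'}\rangle.$$

The functions $\varphi_x$, $x\in\mathbb R^p$, span a dense subspace. To see this, let $\varphi$ be orthogonal to all of them. Since $e_w(x+y)-e_w(x)=e^{-\mathrm i\langle w,x\rangle}e_w(y)$, the finite measure $\overline{\varphi(w)}e_w(y)\nu(\mathrm dw)$ has zero Fourier transform, so it vanishes. For each $w\neq0$ there is a rational $y$ with $e_w(y)\ne0$. Hence $\varphi=0$ almost everywhere.

As $h_0$ is PD on the whole space, we conclude that $0\preceq A\preceq I$.

**Step 2: An approximate square root.** Let $L=\lceil\sqrt\lambda\rceil$ and

$$r(t)=t+\frac{\mathcal T_L(1-2t)^2}{4L^2}.$$

For $t<0$, convexity gives $\mathcal T_L(1-2t)\ge1+2L^2|t|$. Thus $r\ge0$ on $\mathbb R$, and $r(t)=|q(t)|^2$ for a complex polynomial $q(t)=\sum_{j=0}^Lq_jt^j$.

On $[0,1]$ we have $|r(t)-t|\le1/(4L^2)$. Since $\|\varphi_x\|\le2$ for $x\in\mathcal X$,

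$$\big|\beta\langle q(A)\varphi_x,q(A)\varphi_{x'}\rangle-h_0(x,x')\big|\le B/L^2\le\varepsilon\qquad(x,x'\in\mathcal X).\tag{3}$$

Also $|q|\le\sqrt2$ on $[0,1]$, so the coefficients of $q$ in the basis $\mathcal T_j(1-2t)$ have modulus at most $2\sqrt2$. By the three-term recurrence, the absolute monomial coefficients of $\mathcal T_j(1-2t)$ sum to at most $7^j$. Therefore

$$\sum_j|q_j|\le Q:=4\cdot7^L.$$

**Step 3: Random walk features.** Draw $w_0\sim\nu$, run the chain $w_0,\dots,w_L$ with kernel $P$, and set

$$\zeta(x)=\sum_{j=0}^Lq_j\Big(\prod_{k=1}^j\theta(w_{k-1},w_k)\Big)e_{w_j}(x).$$

Then $\mathbb E[\zeta(x)\mid w_0]=(q(A)\varphi_x)(w_0)$, and $|\zeta|\le2Q$ on $\mathcal X$. Put

$$S=4BQ^2,\qquad m=\lceil S/\varepsilon\rceil,\qquad W=m^2(L+1)\lambda\Omega.$$

Let $\psi$ be $\sqrt\beta$ times the average of $m$ copies of $\zeta$ that share $w_0$ and are conditionally independent given $w_0$. Then $\mathbb E\,\overline{\psi(x)}\psi(x')$ differs from the first term in (3) by an expected conditional covariance, whose modulus is at most $S/m\le\varepsilon$.

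Every visited frequency has law $\nu$. By Markov's inequality, the probability that one of them has $\ell^1$ norm above $W$ is at most $1/m$. On that event, redefine $\psi=0$. This changes the expectation by at most another $\varepsilon$.

Apply Lemma B.1 to $\operatorname{Re}\overline{\psi(x)}\psi(x')$, which is bounded by $S$ and is $SW$-Lipschitz. We obtain realizations $\psi_1,\dots,\psi_N$ such that

$$f_1:=N^{-1/2}(\operatorname{Re}\psi_k,\operatorname{Im}\psi_k)_{k\le N}\quad\text{satisfies}\quad|\langle f_1(x),f_1(x')\rangle-h_0(x,x')|\le6\varepsilon\tag{4}$$

on $\mathcal X^2$. The map $f_1$ is $\sqrt SW$-Lipschitz into Euclidean space, and

$$m\le e^{C\sqrt\lambda},\qquad W\le\Omega e^{C\sqrt\lambda},\qquad N\le p\log(2\Omega)e^{C\sqrt\lambda}.$$

**Step 4: Reducing the output dimension.** Let $K=\lceil Cp\lambda^2\log(2\lambda\Omega)\rceil$, and let $G\in\mathbb R^{K\times2N}$ have independent $\mathcal N(0,1/K)$ entries. For fixed $y,y'$ and $0<\eta\le1$, the chi-square tail bound and polarization give

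$$\Pr\big(|\langle Gy,Gy'\rangle-\langle y,y'\rangle|>\eta\|y\|\|y'\|\big)\le4e^{-K\eta^2/8}.\tag{5}$$

Also $\|G\|\le\Lambda:=3+\sqrt{2N/K}$ with probability at least $1-e^{-2K}$ (Davidson and Szarek, 2001). Note that $\Lambda\le e^{C\sqrt\lambda}$.

The kernel $h$ is $B\Omega$-Lipschitz in each argument. Hence (1) and (4) imply

$$\|f_1(x)\|^2\le10B,\qquad\|f_1(x)-f_1(x')\|^2\le2B\Omega\|x-x'\|_\infty+24\varepsilon.$$

Take nets $Z_1,Z_2\subset\mathcal X$ of radii $1/(\lambda\Omega)$ and $1/(2QW\lambda\Lambda)$, with

$$\log|Z_1|\le p\log(3\lambda\Omega),\qquad\log|Z_2|\le Cp(\sqrt\lambda+\log\Omega).$$

Assign to each $z_2\in Z_2$ a nearest $z_1\in Z_1$. Given $x$, choose a nearest $z_2$ and write $f_1(x)=y_1+y_2+y_3$, where $y_1=f_1(z_1)$ and $y_2=f_1(z_2)-f_1(z_1)$. Then

$$\|y_1\|\le\sqrt{10B},\qquad\|y_2\|\le\sqrt{26\varepsilon},\qquad\|y_3\|\le\sqrt B/(\lambda\Lambda).$$

Apply (5) with $\eta=1/\lambda$ to all pairs of vectors of type $y_1$. Apply it with $\eta=1/\sqrt\lambda$ to the remaining pairs of vectors of types $y_1,y_2$. By the choice of $K$, some $G$ satisfies all these estimates and $\|G\|\le\Lambda$.

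Each such pair contributes an error of at most $C\varepsilon$. The terms containing $y_3$ do too, because $\|Gy_3\|\le\sqrt B/\lambda$ and $\|G(y_1+y_2)\|\le C\sqrt B$. Thus

$$|\langle Gf_1(x),Gf_1(x')\rangle-h_0(x,x')|\le C\varepsilon\qquad(x,x'\in\mathcal X).$$

**Step 5: The feature network.** The map $f_1$ contains at most $Nm(L+1)$ functions $e_w$, each with $\|w\|_1\le W$. Replace them using Lemma B.2 with $\eta=1/(\lambda Q\Lambda)$, and absorb $G$ into the output layer.

The resulting real network $f$ is uniformly within $\sqrt B/\lambda$ of $Gf_1$, so inner products change by at most $C\varepsilon$. Its width is at most

$$Nm(L+1)\cdot CW\lambda Q\Lambda\le p\,\Omega\log(2\Omega)e^{C\sqrt\lambda}.$$

**Step 6: The shift network.** We have

$$u_0(x)=\tfrac12h(0,0)+\operatorname{Re}\int_{w\neq0}\overline{e_w(x)}\,\rho(w)\,F(\mathrm dw,\mathrm dv).$$

The measure $\rho(w)|F|$ has mass at most $B$, and its part with $\|w\|_1>\lambda\Omega$ has mass at most $\varepsilon$. Discard that part. Sampling the rest by Lemma B.1 gives $Cp\lambda^2\log(2\lambda\Omega)$ terms whose absolute coefficients sum to at most $B$.

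Lemma B.2 with $\eta=1/\lambda$ uses $C\lambda^2\Omega$ units for each term. The resulting network is within $C\varepsilon$ of $u_0$ and has the stated width $T'$. Combining the two networks through (1) finishes the proof. ∎

### B.3 Proof of Theorem 4.2

Let $n=4l+1$ be the largest integer of this form with $n\le\min\{p/3,\sqrt{\lambda/80}\}$, and put $d=3n$. We may assume that $n$ exceeds any fixed absolute constant, since otherwise the claim follows from $T\ge1$. Expectations over Boolean cubes are uniform, and $|s|$ denotes Hamming weight.

We use the following result.

**Theorem B.1 (Grigoriev, 2001; see also Lee et al., 2016, Appendix C).** For odd $n$, define a linear functional on functions on $\{0,1\}^n$ by

$$\mathcal L\Big(\prod_{i\in U}s_i\Big)=\binom{n/2}{|U|}\Big/\binom n{|U|}.$$

Then $\mathcal L(P^2)\ge0$ for every real polynomial $P$ of degree at most $(n-1)/2$.

Lee, Raghavendra and Steurer (2015) represent $\mathcal L$ by Lagrange interpolation. We damp their weights to obtain a bounded $L^1$ norm. This parallels the constant-error degree lower bound of Lee et al. (2016).

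**Lemma B.3.** There is $D:\{0,1\}^n\to\mathbb R$ such that

- $\mathbb E|D|\le5$ and $\max|D|\le2\sqrt n$;
- $\mathbb E\big[D(s)((n-2|s|)^2-1)\big]=-1$;
- $\mathbb E[DP^2]\ge0$ for every real polynomial $P$ of degree at most $l$.

*Proof.* For $0\le j\le n$, let $p_j=2^{-n}\binom nj$, and let $\ell_j$ be the Lagrange weight of node $j$ for evaluation at $n/2$. Then

$$\ell_j=\prod_{\substack{0\le i\le n\\i\ne j}}\frac{n/2-i}{j-i},\qquad|\ell_j|=\frac{\gamma_np_j}{|n-2j|},\qquad\gamma_n:=\frac{n!!}{(n-1)!!}.$$

We have $\gamma_n^2=n\prod_{i=1}^{(n-1)/2}(1-1/(4i^2))\le n$ and $\max_jp_j=\gamma_n/(n+1)$. Hence $|\ell_j|\le1/|n-2j|$ and $|\ell_j|\le\sqrt n\,p_j$.

With $y=(2z-n)/n$, define

$$\kappa(z)=\frac{(-1)^l\,\mathcal T_{2l+1}(y)}{(2l+1)y}.$$

This polynomial has degree $2l$, with $\kappa(n/2)=1$ and $|\kappa(j)|\le2/|n-2j|$. Set $D(s)=\ell_{|s|}\kappa(|s|)/p_{|s|}$. Then $\max|D|\le2\sqrt n$ and $\mathbb E|D|\le\sum_j2/(n-2j)^2\le\pi^2/2$.

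Interpolation is exact up to degree $n$, so $\sum_j\ell_j\kappa(j)P(j)=P(n/2)$ for univariate $P$ of degree at most $2l+1$. This gives the second assertion. Taking $P(j)=\binom j{|U|}/\binom n{|U|}$ shows that $\mathbb E[D\,\cdot\,]$ agrees with $\mathcal L$ up to degree $2l+1$. Theorem B.1 gives the third. ∎

We next pass from degree to sparsity. We use the selector of Krause and Pudlák (1997) and, as in Sokolov (2020), examine differences of monomials.

For $t=(\alpha,\beta,z)\in\{0,1\}^{3n}$, let $s_i(t)=\alpha_i$ if $z_i=0$ and $s_i(t)=\beta_i$ otherwise. Define

$$\tilde D(t)=D(s(t)),\qquad m(t)=\frac{(n-2|s(t)|)^2-1}{4n^2}.$$

Since $n$ is odd, $0\le m\le1/4$. Since $s(t)$ is uniform, $\mathbb E|\tilde D|\le5$ and $\mathbb E[\tilde Dm]=-1/(4n^2)$. Furthermore, $n-2|s|=\sum_i(-1)^{s_i}$ and

$$(-1)^{s_i}=\tfrac12\big[(-1)^{\alpha_i}+(-1)^{\beta_i}+(-1)^{\alpha_i+z_i}-(-1)^{\beta_i+z_i}\big].$$

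The Walsh coefficients of $m$ therefore satisfy $\sum_U|\hat m(U)|\le(4n(n-1)+n-1)/(4n^2)\le1$.

**Lemma B.4.** If $\gamma:\{0,1\}^d\to\mathbb C^K$ has at most $N$ nonzero Walsh coefficients, then

$$\mathbb E[\tilde D\|\gamma\|^2]\ge-2\sqrt n\,N^32^{-l}\,\mathbb E\|\gamma\|^2.$$

*Proof.* Each $z$ selects $n$ of the $2n$ coordinates of $(\alpha,\beta)$. Call $z$ *bad* if the $(\alpha,\beta)$-parts of two frequencies of $\gamma$ differ in more than $l$ coordinates, all of which are selected. A union bound gives $\Pr(z\text{ bad})\le N^22^{-l}$.

Fix a $z$ that is not bad, and group the frequencies by their unselected part $U$. Averaging $\|\gamma\|^2$ over the unselected variables gives $\sum_U\|\gamma_U(s)\|^2$, where $\gamma_U$ collects the terms of group $U$.

Frequencies within a group differ in at most $l$ coordinates. So $\gamma_U$ is a character times a polynomial of degree at most $l$, and $\|\gamma_U\|^2$ is a sum of squares of real polynomials of degree at most $l$. By Lemma B.3, this $z$ contributes a nonnegative amount.

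For bad $z$, use $|\tilde D|\le2\sqrt n$ and $\max\|\gamma\|^2\le N\,\mathbb E\|\gamma\|^2$. ∎

**Step 1: The kernel.** For $x\in\mathbb R^d$, put $\psi_t(x)=\prod_j\cos(\pi(x_j-t_j)/2)$ and

$$\begin{aligned}H(x,x')&=\sum_{t\in\{0,1\}^d}m(t)\psi_t(x)\psi_t(x')\\&=\sum_U\hat m(U)\prod_{j\in U}\cos\frac{\pi(x_j+x_j')}2\prod_{j\notin U}\cos\frac{\pi(x_j-x_j')}2.\end{aligned}$$

The first expression shows that $H$ is PD. The second shows that its spectral measure has mass at most $1$, with all frequency coordinates equal to $\pm\pi/2$.

For $x\in\mathbb Z^d$, we have $\psi_t(x)^2=\mathbf 1(t=x\bmod2)$. Let $x^+$ be $x$ with its first coordinate increased by $2$. Then $\psi_t(x^+)=-\psi_t(x)$, so

$$H(x,x)+H(x^+,x^+)-2H(x,x^+)=4m(x\bmod2).\tag{6}$$

Set

$$J=2n^7,\qquad R=J\sqrt d+2,\qquad\eta=1/(80n^2),$$

and define $h(x,x')=B\,H(Rx_{1:d},Rx'_{1:d})$. For large $n$ we have $\pi Rd\le n^{10}\le\lambda^5$, so $h\in\mathcal B_p(B,\Omega)$. Also $|h|\le B$.

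Suppose a SIPS with $T$ feature units approximates $h$ within $\varepsilon$. Set the unused coordinates to zero and rescale. Since $\varepsilon/B\le\eta$, we obtain a SIPS $(f,u)$ with $T$ feature units that approximates $H$ within $\eta$ for $\|x\|_2,\|x'\|_2\le R$.

**Step 2: Smoothing to ridge polynomials.** We use the rotational symmetry of hidden units on a sphere, as Daniely (2017) does. For $\|x\|_2\le R$, let

$$\tilde x=\big(x/R,\sqrt{1-\|x\|_2^2/R^2}\big)\in\mathbb S^d.$$

Draw $Z\in\mathbb S^d$ with density proportional to $(1+\langle\tilde x,Z\rangle)^k$, and put $Y_x=RZ_{1:d}$. The variable $(1-\langle\tilde x,Z\rangle)/2$ has law $\mathrm{Beta}(d/2,k+d/2)$. Hence $\mathbb E\|Y_x-x\|_2^2\le2dR^2/k$.

Choose $k=\lceil2(\pi Rd/\eta)^2\rceil=O(n^{21})$, and define $\bar f(x)=\mathbb Ef(Y_x)$ and $\bar u(x)=\mathbb Eu(Y_x)$. The kernel $H$ is $(\pi\sqrt d/2)$-Lipschitz in each argument for the Euclidean distance. Averaging the two arguments independently shows that $(\bar f,\bar u)$ approximates $H$ within $2\eta$ on the ball.

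The average of one unit $\sigma(\langle b_i,Y_x\rangle+c_i)$ is a polynomial of degree at most $k$ in $\tilde x$. It is invariant under all orthogonal maps fixing $(b_i,0)$. On the sphere it is therefore a polynomial of degree at most $k$ in $\langle b_i,x\rangle$. Consequently,

$$g(x):=\tfrac12\big(\bar f(x)-\bar f(x^+)\big)=\sum_{i=1}^Ta_iP_i(\langle b_i,x\rangle),\qquad\deg P_i\le k.$$

We regard $g$ as a polynomial map on all of $\mathbb R^d$. By Taylor's formula, its translates lie in the span of the maps $a_iP_i^{(j)}(\langle b_i,\cdot\rangle)$. This span has dimension at most $r:=T(k+1)$.

The shifts $\bar u$ cancel in the combination (6), so

$$\big|\|g(x)\|^2-m(x\bmod2)\big|\le2\eta\qquad(x\in\{0,\dots,J\}^d).\tag{7}$$

In particular, $\|g(x)\|\le1$ at these points.

**Step 3: A negative quadratic form.** Let $\Gamma=\{0,\dots,J-1\}^d$ and $G=|\Gamma|^{-1/2}\mathbf 1_\Gamma\,g$. Then $G\in\ell^2(\mathbb Z^d;\mathbb C^K)$ and $\|G\|\le1$. On this space define

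$$\mathcal Q(\Phi)=\sum_{x\in\mathbb Z^d}\tilde D(x\bmod2)\|\Phi(x)\|^2.$$

Since $J$ is even, $x\bmod2$ is uniform over $\Gamma$. Thus (7) gives

$$\mathcal Q(G)\le-\frac1{4n^2}+10\eta=-\frac1{8n^2}.\tag{8}$$

Write $(\tau_yG)(x)=G(x+y)$ for $y\in\{0,1\}^d$. The functions $|\Gamma|^{-1/2}\mathbf 1_\Gamma(x)g(x+y)$ lie in a common subspace $V$ of dimension at most $r$. Each differs from the corresponding $\tau_yG$ at no more than $2dJ^{d-1}$ points, and at those points $x+y\in\{0,\dots,J\}^d$. Hence

$$\operatorname{dist}(\tau_yG,V)^2\le2d/J.\tag{9}$$

**Step 4: Approximate Fourier sparsity.** Fourier concentration of shallow networks is also the idea behind the lower bound of Eldan and Shamir (2016). Here we derive it from (9), which needs no control of the network outside the cube.

Let $\hat G(\xi)=\sum_xG(x)e^{-\mathrm i\langle\xi,x\rangle}$ on the torus, with normalized Haar measure $\mathrm d\xi$. The measure $\mu(\mathrm d\xi)=\|\hat G(\xi)\|^2\mathrm d\xi$ has mass at most $1$. Put

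$$\phi(\xi)=\big|\mathbb E_ye^{\mathrm i\langle\xi,y\rangle}\big|^2=\prod_j\cos^2(\xi_j/2),\qquad N=2^{l/4},$$

and let $E=\{\xi:(\phi*\mu)(\xi)\ge1/N\}$. Since $\sum_{U\in\{0,1\}^d}\phi(\xi+\pi U)=1$, each coset $\xi+\pi\{0,1\}^d$ contains at most $N$ points of $E$.

Split $G=G_1+G_2$, where $\hat G_1=\mathbf 1_E\hat G$. Consider the operator $\Sigma=\mathbb E_y(\tau_yG_2)(\tau_yG_2)^*$. With $y,y'$ independent,

$$\|\Sigma\|_{\mathrm{HS}}^2=\mathbb E_{y,y'}|\langle\tau_yG_2,\tau_{y'}G_2\rangle|^2=\iint_{E^c\times E^c}\phi(\xi-\xi')\,\mu(\mathrm d\xi)\mu(\mathrm d\xi')\le\frac1N.$$

The Fourier multiplier $\mathbf 1_{E^c}$ is a contraction that commutes with translations. So (9) also holds for $G_2$, with $V$ replaced by its image under this multiplier. Let $\Pi$ be the orthogonal projection onto that image, which has rank at most $r$. Then

$$\|G_2\|^2=\mathbb E_y\|\tau_yG_2\|^2\le\frac{2d}J+\operatorname{tr}(\Pi\Sigma)\le\frac{2d}J+\sqrt{\frac rN}.\tag{10}$$

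**Step 5: Conclusion.** For each $\xi$, define

$$\gamma_\xi(t)=2^{-d/2}\sum_{U\in\{0,1\}^d}\hat G_1(\xi+\pi U)(-1)^{\langle U,t\rangle}.$$

This function has at most $N$ nonzero Walsh coefficients. Parseval's identity gives

$$\int\langle\hat G_1(\xi+\pi U),\hat G_1(\xi+\pi U')\rangle\,\mathrm d\xi=\sum_x(-1)^{\langle U+U',x\rangle}\|G_1(x)\|^2.$$

Expanding $\|\gamma_\xi\|^2$ therefore yields

$$\int\mathbb E_t\|\gamma_\xi\|^2\,\mathrm d\xi=\|G_1\|^2\le1,\qquad\int\mathbb E_t[\tilde D\|\gamma_\xi\|^2]\,\mathrm d\xi=\mathcal Q(G_1).$$

By Lemma B.4, $\mathcal Q(G_1)\ge-2\sqrt n\,2^{-l/4}$. Also,

$$|\mathcal Q(G)-\mathcal Q(G_1)|\le2\sqrt n\,\|G_2\|\,(\|G\|+\|G_1\|)\le4\sqrt n\,\|G_2\|.$$

Together with (8) and (10), these bounds give

$$\frac1{8n^2}\le2\sqrt n\,2^{-l/4}+4\sqrt n\Big(3n^{-6}+\sqrt{r\,2^{-l/4}}\Big)^{1/2}.$$

If $r\le2^{l/8}$, the right side is $O(n^{-5/2})$, which is impossible for large $n$. Hence $T>2^{l/8}/(k+1)\ge e^{cn}$. Since $n\ge c\min\{p,\sqrt\lambda\}$, the theorem follows. ∎

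### B.4 Proof of Corollary 4.1

The upper bounds follow from Theorem 4.1. For the lower bounds, assume $\lambda\ge9$ and write $\Delta(x,x')=h(x,x)+h(x',x')-2h(x,x')$. Any SIPS with error at most $\varepsilon$ satisfies

$$\big|\|f(x)-f(x')\|^2-\Delta(x,x')\big|\le4\varepsilon.\tag{11}$$

First take $h=(B/p)\sum_j\cos((x_j-x_j')/2)\in\mathcal B_p(B,1)$. If $T\le p/2$, the subspace orthogonal to all $b_i$ has dimension at least $p/2$. An extreme point $z$ of its intersection with $\mathcal X$ has at least $p/2$ coordinates equal to $\pm1$. Then $f(z)=f(-z)$, while $\Delta(z,-z)\ge B(1-\cos1)>4\varepsilon$. This contradicts (11). Hence $T^*>p/2$, which proves (i).

Next take $h=B\cos(\Omega(x_1-x_1')/2)\in\mathcal B_p(B,\Omega)$. Along the first axis, a ReLU network $f$ has at most $T$ breakpoints. If $T+1\le\Omega/(2\pi)$, it is affine on a segment of length $4\pi/\Omega$.

Between the endpoints of this segment, $\Delta=0$. By (11) and affinity, the squared feature distance from an endpoint to the midpoint is at most $\varepsilon$. But $\Delta=4B$ for that pair, contradicting (11). Hence $T^*+1>\Omega/(2\pi)$.

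Under the hypotheses of (ii), Theorem 4.2 also gives $T^*\ge ce^{c\sqrt\lambda}$. Averaging the logarithms of these three lower bounds proves (ii) for sufficiently large $\lambda_0$. ∎

### B.5 Proof of Proposition A.1

In (2), discard the pairs with $\|w\|_1+\|v\|_1>\lambda\Omega$, whose total mass is at most $\varepsilon$. Take real parts and apply Lemma B.1 on $\mathcal X^2$. This approximates $h_0$ within $C\varepsilon$ by $Cp\lambda^2\log(2\lambda\Omega)$ terms of the form $\operatorname{Re}\big(c_k\overline{e_{w_k}(x)}e_{v_k}(x')\big)$, with $\sum|c_k|\le B$.

Replace the waves using Lemma B.2 with $\eta=1/\lambda$. We obtain real networks $\phi,\phi'$ of the stated width such that $\langle\phi(x),\phi'(x')\rangle$ is within $C\varepsilon$ of $h_0$.

Append the coordinates $(u,1)$ to $\phi$ and $(1,u)$ to $\phi'$, where $u$ is the network from Step 6 of Supplement B.2. The inner product now approximates $h$. Because $h$ is symmetric, so does the symmetrization of this inner product, which is the MIPS with $f_\pm=(\phi\pm\phi')/2$. Rescaling $\varepsilon$ finishes the proof. ∎
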